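# THE WORST-CASE COST OF IGNORING CORRELATION WHEN SMOOTHING IN SEMI-PARAMETRIC LONGITUDINAL REGRESSION

Claude

*Autonomous unpublished manuscript*

## Summary

In the longitudinal model $\mathrm E[Y(t)\mid x]=x'\beta+\mu(t)$, the modified estimator of Moyeed & Diggle (1994) uses the within-unit covariance in its regression step but ignores it in its smoothing step. We determine how much efficiency this can lose. The errors are a stationary process plus measurement error, with known covariance. The kernel estimator is undersmoothed, and the number of units grows while the number of visits per unit stays bounded. When the visit times within a unit are independent and identically distributed, the infimum of the asymptotic efficiency over all bounded covariates is exactly $4\Lambda/(1+\Lambda)^2$. Here $\Lambda$ is the maximum over $t$ of the mean variance inflation factor of a measurement at time $t$, given the unit's other measurements. The loss is then at most $\{c/(2-c)\}^2$, where $c$ is the share of the error variance due to the stationary process, whatever the correlation function and the number of visits. For dependent visit times we give a sharp bound in terms of their dispersion. No other working covariance improves the worst case, but a closed-form refinement with repeated smoothing reduces it geometrically.

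*Key words:* Asymptotic efficiency; backfitting; Kantorovich inequality; kernel regression; longitudinal data; semi-parametric regression.

## 1. Introduction

A simple way to fit a partially linear model to longitudinal data is to smooth the response and the covariates against time as though all measurements were independent, and then to regress one set of residuals on the other by generalized least squares. Moyeed & Diggle (1994), following Speckman (1988), proposed this as a modification of the backfitting estimator of Zeger & Diggle (1994). The same construction, with machine learning in place of the kernel, is used by Emmenegger & Bühlmann (2023) and Young & Shah (2024).

The theory in Moyeed & Diggle (1994) and in the last two papers assumes that the mean of a covariate, given all of a unit's visit times, depends only on the current time. Nothing is then lost by ignoring the correlation when smoothing. The assumption fails for covariates such as visit number, time since the last visit, or a baseline characteristic associated with when a subject attends.

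Lin & Carroll (2001) showed that in general this profile-kernel estimator needs undersmoothing and misses the semi-parametric information bound. Hu, Wang & Carroll (2004) showed that backfitting often has a still larger variance. Efficient alternatives were constructed by Wang, Carroll & Lin (2005), using the iterated smoother of Wang (2003), and by Huang, Zhang & Zhou (2007) and Cheng, Zhou & Huang (2014), using splines. These results establish that there is a loss, but we know of none that says how large it can be. Classical efficiency bounds (Watson, 1955; Bloomfield & Watson, 1975) use the condition number of the covariance matrix, which can grow without limit with the number of visits.

In this paper we find the worst case exactly. The main result concerns independent, identically distributed visit times, the design simulated by Moyeed & Diggle. For every correlation function and visit density in our model, it identifies the worst-case efficiency with an explicit function of one diagonal element of the inverse covariance matrix, averaged over the other visit times. The step from an operator bound to an efficiency bound is the classical Kantorovich argument. The new step is the operator bound itself.

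Section 2 sets out the model and Section 3 the estimators. Section 4 states the results and gives numerical values, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2. The Model

There are $n$ independent, identically distributed units. Each has $m\ge2$ planned visits, of which $m_i\le m$ take place, at times $t_{ij}\in[0,1]$. The measurements are

$$y_{ij}=x_{ij}'\beta+\mu(t_{ij})+w_i(t_{ij})+z_{ij},\tag{1}$$

where $x_{ij}$ has $p$ elements. The process $w_i$ is stationary, with mean zero and continuous covariance function $\sigma_w^2\rho(\cdot)$, where $\rho(0)=1$. The $z_{ij}$ are independent, with mean zero and variance $\sigma_z^2>0$. The two error components are independent of each other and of the times and covariates. Put

$$\sigma^2=\sigma_w^2+\sigma_z^2,\qquad c=\sigma_w^2/\sigma^2,\qquad \tau=\sigma_w^2/\sigma_z^2=c/(1-c).$$

Stacking the $N=\sum m_i$ measurements gives $y=X\beta+\mu+\epsilon$. The covariance matrix $V$ of $\epsilon$, given the times, is block diagonal and is treated as known.

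We drop the suffix $i$ for a typical unit and write $T$ for its visit times. The visits have intensity $\pi$, so that $\mathrm E\sum_jf(t_j)=\int f\pi$.

## 3. Semi-parametric Regression

### 3.1. The ZD and Modified Estimators

Let $K$ be the $N\times N$ Nadaraya–Watson smoother matrix, with kernel $\kappa$ and bandwidth $h$. The Zeger–Diggle estimator is

$$\hat\beta_{ZD}=\{X'V^{-1}(I-K)X\}^{-1}X'V^{-1}(I-K)y.$$

Let $W$ be a block diagonal weight matrix whose $i$th block is a fixed symmetric function of the $i$th unit's times, with eigenvalues bounded away from zero and infinity. Define

$$\hat\beta_W=\{X'(I-K)'W(I-K)X\}^{-1}X'(I-K)'W(I-K)y.$$

The modified estimator $\hat\beta_{\rm mod}$ is the case $W=V^{-1}$.

### 3.2. A Refined Estimator

Let $C_k$ be the Chebyshev polynomial of degree $k\ge1$. For a constant $L>1$, define the polynomial $q_k$ by

$$1-\lambda q_k(\lambda)=C_k\Big(\frac{L+1-2\lambda}{L-1}\Big)\Big/C_k\Big(\frac{L+1}{L-1}\Big).\tag{2}$$

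With $M=(I-K)'V^{-1}(I-K)$, put

$$\hat\beta_k=\{X'q_k(MV)MX\}^{-1}X'q_k(MV)My.$$

This applies the Chebyshev acceleration of Golub & Varga (1961) to the estimating equation. It needs $2k$ applications of $K$ or $K'$ to each covariate, and $\hat\beta_1=\hat\beta_{\rm mod}$.

## 4. Asymptotic Behaviour

### 4.1. Assumptions

Throughout, $n\to\infty$ with $m$ fixed, and we assume the following.

(a) The intensity $\pi$ is Lipschitz and positive on $[0,1]$.

(b) The covariates are bounded, and no non-zero linear combination of them is a function of the current time alone. They may otherwise depend on $T$ in any way.

(c) The derivative of $\mu$ is Lipschitz. The kernel is a bounded symmetric probability density on $[-1,1]$, bounded away from zero near the origin.

(d) $nh/\log n\to\infty$ and $nh^4\to0$.

The next condition is used only where stated.

(e) The $m$ planned visits are independent and identically distributed. Each takes place at a time with sub-density $\pi/m$, and is missed with the remaining probability.

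Any covariate can be represented as a function of $T$ and an independent uniform variable $\xi$. Let $\mathcal L$ be the Hilbert space of square-integrable vectors $u(T,\xi)$ having one entry per visit, with inner product

$$\langle u,v\rangle=\mathrm E\sum_ju_jv_j.$$

For several covariates, $\langle\cdot,\cdot\rangle$ denotes the matrix of inner products. We identify $f\in L^2(\pi)$ with the vector $(f(t_j))_j$. Let $P$ be the orthogonal projection onto these functions of time, and put $Q=I-P$. The projection $P$ preserves boundedness and commutes with multiplication by bounded functions of time.

The unit's matrices $V$ and $W$ act on $\mathcal L$ by multiplication. Define

$$A=PV^{-1}P,\qquad B=PVP\qquad\text{on }L^2(\pi),$$

and put $J=V^{-1}-V^{-1}PA^{-1}PV^{-1}$. Then

$$\langle x,Jx\rangle=\min_{f\in L^2(\pi)}\langle x-f,V^{-1}(x-f)\rangle.\tag{3}$$

The matrix $\mathcal I=\langle X,JX\rangle$ is the semi-parametric information for $\beta$ (Lin & Carroll, 2001; Cheng *et al.*, 2014, equation (14)). For an estimator with asymptotic variance $\Sigma/n$, we define

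$$\operatorname{eff}=\min_{a\ne0}\frac{a'\mathcal I^{-1}a}{a'\Sigma a}.$$

The notation $\inf_X$ means the infimum over all covariates satisfying (b), with the visit process and the error law held fixed. Finally, put

$$\Phi(\lambda)=\frac{4\lambda}{(1+\lambda)^2},\qquad \lambda^*=\sup_{f\neq0}\frac{\langle f,Af\rangle}{\langle f,B^{-1}f\rangle}.$$

### 4.2. Theorems

Two lemmas reduce the problem to finding $\lambda^*$. For $\hat\beta_W$ and $\hat\beta_{ZD}$, the first is a version of the sandwich formulae of Lin & Carroll (2001) and Hu *et al.* (2004).

**Lemma 1.** *Write $H_0=QV^{-1}Q$. Let $U$ equal $QWQX$, $QV^{-1}X$ or $q_k(H_0V)H_0X$, for $\hat\beta_W$, $\hat\beta_{ZD}$ or $\hat\beta_k$ respectively. If $\langle U,X\rangle$ is non-singular, then $n^{1/2}(\hat\beta-\beta)$ is asymptotically normal with mean zero and variance*

$$\Sigma=\langle U,X\rangle^{-1}\langle U,VU\rangle\langle X,U\rangle^{-1}.$$

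We set $\operatorname{eff}=0$ in the singular case. If $\mathrm E[QX\mid T]=0$, as in the covariate model of Moyeed & Diggle, then $H_0X=JX$ and $\hat\beta_{\rm mod}$ is fully efficient.

**Lemma 2.** *For every visit process, $\lambda^*\ge1$ and $\inf_X\operatorname{eff}(\hat\beta_{\rm mod})=\Phi(\lambda^*)$.*

Write $V^{jk}$ for the entries of a unit's inverse covariance matrix. Under (e), define

$$D(t)=\mathrm E[V^{11}\mid t_1=t],\qquad \Lambda=\max_{0\le t\le1}\sigma^2D(t).$$

Note that $\sigma^2V^{11}=1/(1-R^2)$, where $R$ is the multiple correlation between the first error and the unit's other errors. Thus $\sigma^2D(t)$ is a mean variance inflation factor.

**Theorem 1.** *Under (e), $\lambda^*=\Lambda$. Hence*

$$\inf_X\operatorname{eff}(\hat\beta_{\rm mod})=\frac{4\Lambda}{(1+\Lambda)^2}.\tag{4}$$

*Moreover,*

$$\Lambda\le\Lambda_m=\frac{1+(m-2)c}{(1-c)\{1+(m-1)c\}}\le\frac1{1-c},\tag{5}$$

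*and $\Lambda=\Lambda_m$ when $\rho\equiv1$ and no visits are missed.*

The quantity $\sigma^2D(t)$ is also the factor by which the smoother of Wang (2003) reduces the asymptotic variance of the estimate of $\mu(t)$, at a given bandwidth. Equation (4) therefore says that the worst loss for $\beta$ is determined by the worst pointwise loss for $\mu$. If the ordinary smoother has relative efficiency at least $1/2$ at every time, the modified estimator has efficiency at least $8/9$ for every covariate.

By (5), the efficiency is always at least

$$\Phi\Big(\frac1{1-c}\Big)=1-\Big(\frac c{2-c}\Big)^2.\tag{6}$$

The next result extends (6) to other visit processes.

**Theorem 2.** *Suppose that*

$$\operatorname{var}\Big\{\sum_jg(t_j)\Big\}\le\varphi\,\mathrm E\sum_jg(t_j)^2\qquad\text{for all }g\in L^2(\pi).\tag{7}$$

*Then $\lambda^*\le1+\varphi\tau$. Conversely, for each $\varphi\ge1$ and $m\ge\max(\varphi,2)$ there is a model satisfying (7) with*

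$$\lambda^*\ge(1+\varphi\tau)\Big(1-\frac{\varphi\tau}{1+m\tau}\Big).$$

Condition (7) holds with $\varphi=1$ whenever the planned visits are independent, even if each has its own time window and its own probability of being missed. So (6) holds for those designs too. The converse shows that the bound $1+\varphi\tau$ is sharp as $m\to\infty$. Taking $\varphi=m/2$ shows that, when $c>0$, no positive efficiency bound holds over all visit processes and all $m$.

It is natural to ask whether a different weight matrix could compensate for the smoother, or whether backfitting is safer.

**Theorem 3.** *For every visit process:*

(i) *every weight matrix $W$ satisfies $\inf_X\operatorname{eff}(\hat\beta_W)\le\Phi(\lambda^*)$;*

(ii) *over scalar covariates, the supremum of $\Sigma_{\rm mod}/\Sigma_{ZD}$ is $1/\Phi(\lambda^*)$;*

(iii) *if $\lambda^*>1$, then $\inf_X\operatorname{eff}(\hat\beta_{ZD})=0$.*

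Thus the true covariance is the maximin working covariance. When $\lambda^*>1$, either of $\hat\beta_{ZD}$ and $\hat\beta_{\rm mod}$ can beat the other, but only the advantage of $\hat\beta_{ZD}$ is bounded. The mechanism behind (iii) is already visible in equation (24) of Moyeed & Diggle (1994).

**Theorem 4.** *If $L\ge\lambda^*$, then for every covariate*

$$\operatorname{eff}(\hat\beta_k)\ge1-C_k\Big(\frac{L+1}{L-1}\Big)^{-2}.$$

*In particular, if $c>0$ and (7) holds with $\varphi=1$, the choice $L=1/(1-c)$ gives efficiency at least $1-C_k\{(2-c)/c\}^{-2}$.*

Under that condition, the number of smoothing passes needed for a given efficiency can be chosen from $c$ alone.

### 4.3. Numerical Results

Table 1 evaluates the bounds. The first four columns of efficiencies give the worst case for $\hat\beta_{\rm mod}$ over all covariates and correlation functions under (e). The last two give the guarantee of Theorem 4, which holds for every $m$.

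TABLE 1. *Lower bounds on asymptotic efficiency*

| $c$ | $m=2$ | $m=5$ | $m=10$ | any $m$ | $\hat\beta_2$ | $\hat\beta_3$ |
|---|---|---|---|---|---|---|
| 0.2 | 1.000 | 0.997 | 0.994 | 0.988 | 1.000 | 1.000 |
| 0.5 | 0.980 | 0.938 | 0.916 | 0.889 | 0.997 | 1.000 |
| 0.8 | 0.779 | 0.635 | 0.594 | 0.556 | 0.918 | 0.988 |
| 0.9 | 0.537 | 0.393 | 0.360 | 0.331 | 0.747 | 0.924 |

For a given correlation function, (4) can be much larger. With two independent uniform visit times and $\rho(u)=e^{-\theta|u|}$, the maximum of $D$ is at $t=1/2$, and

$$\Lambda=\frac1\theta\log\frac{e^\theta-c^2}{1-c^2}.$$

For $c=0.8$ and $e^{-\theta}=0.1,\ 0.5,\ 0.9$, the worst-case efficiencies are $0.97$, $0.90$ and $0.81$.

The worst case can occur for an ordinary unit-level covariate. Take $\rho\equiv1$ and $m$ independent uniform visit times. Let $\zeta$ be a random sign independent of $T$, let $g(t)=t-\frac12$, and put

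$$x_j=b\zeta+\sum_lg(t_l)\qquad(j=1,\dots,m).$$

This is a noisy version of the unit's mean visit time. Here $V=\sigma_z^2(I+\tau11')$ and $P11'g=g$. It follows that $\zeta1$ and $Q11'g$ are eigenvectors of both $QVQ$ and $H_0$:

| | $QVQ$ | $H_0$ | product |
|---|---|---|---|
| $\zeta1$ | $\sigma_z^2(1+m\tau)$ | $\sigma_z^{-2}/(1+m\tau)$ | $1$ |
| $Q11'g$ | $\sigma_z^2\{1+(m-1)\tau\}$ | $\sigma_z^{-2}(1+\tau)/(1+m\tau)$ | $\Lambda_m$ |

By the equality case in the proof of Lemma 2, a suitable $b$ gives efficiency exactly $\Phi(\Lambda_m)$. With Moyeed & Diggle's values $m=10$ and $c=0.8$, this is $0.594$. For the same covariate, both $\hat\beta_{ZD}$ and the estimator with $W=I$ have $U\propto Qx$, and hence efficiency at least $\Phi(41/37)>0.997$. Using the correct covariance in the regression step can therefore be much worse than ignoring it.

## 5. Discussion

With independent visits, the cost of ignoring correlation in the smoother is controlled by how well one measurement can be predicted from the rest. Measurement error limits that predictability however many visits there are. This explains why (6) does not depend on $m$, although the condition number of a unit's covariance matrix can be as large as $1+m\tau$. The proofs use stationarity only through the constancy of the variance.

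The results are first-order limits for known $V$ and fixed $m$. Their uniformity in $m$ is a statement about those limits, and does not cover sequences in which $m$ grows with $n$. The exact formula (4) is proved only under (e). The results also do not account for Tables 3 and 4 of Moyeed & Diggle (1994), where $\hat\beta_{ZD}$ does better at high correlation with $n=50$. For a unit-level covariate independent of the visit times, $\hat\beta_{\rm mod}$ is asymptotically efficient, so any such advantage is a finite-sample effect.

## Appendix: Proofs of Theorems

We write $\preceq$ for the usual order on self-adjoint operators. The operator $\Gamma$ on $L^2(\pi)$ is

$$(\Gamma f)(t)=\sigma_w^2\int\rho(t-s)f(s)\pi(s)\,ds,$$

and it is non-negative definite.

**Proof of Lemma 1.** Index the observations by $a,b$, and put $\kappa_h(s)=\kappa(s/h)/h$. Let $K_0$ have entries $n^{-1}\kappa_h(t_a-t_b)$. Put $\hat\pi=K_01$ and $\Delta=\operatorname{diag}(\hat\pi)$, so that $K=\Delta^{-1}K_0$.

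Choose $\delta>0$ such that $\kappa$ is bounded away from zero on $[-\delta,\delta]$. Divide $[0,1]$ into equal intervals of length between $\delta h/2$ and $\delta h$. The number of observations in each is a sum of $n$ independent variables bounded by $m$, with mean of exact order $nh$. By Bernstein's inequality and (d), all these counts lie within a factor of two of their means with probability tending to one. On that event the entries of $\hat\pi$ are bounded above and away from zero. Hence $K_0$, $K$ and $K'$ are bounded in both the maximum norm and the spectral norm.

For bounded $u\in\mathcal L$, let $u^{(n)}$ be its stacked sample values. Say that a random vector $v_n$ *tracks* $u$ if its entries are uniformly bounded on the above event and $n^{-1}|v_n-u^{(n)}|^2\to0$ in probability.

Condition on the unit containing observation $a$. That unit contributes $O\{(nh)^{-1}\}$ to $(K_0u^{(n)})_a$. The other units contribute a sum with mean $(1-n^{-1})\{\kappa_h*(\pi Pu)\}(t_a)$ and variance $O\{(nh)^{-1}\}$, where functions are extended by zero outside $[0,1]$. Since $\kappa_h*(\pi Pu)\to\pi Pu$ in $L^2$, the vector $K_0u^{(n)}$ tracks $\pi Pu$. In particular, $\hat\pi$ tracks $\pi$.

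It follows that if $v_n$ tracks $u$, then $Kv_n$ tracks $Pu$, and $K'v_n=K_0\Delta^{-1}v_n$ tracks $\pi P(u/\pi)=Pu$. Multiplication by $V$, $V^{-1}$ or $W$ also preserves tracking. Each estimator therefore has the form $(U_n'X)^{-1}U_n'y$, where $U_n=(I-K)'G_n$ tracks $U$ and $G_n$ has bounded entries. Thus

$$\hat\beta-\beta=(U_n'X)^{-1}\{G_n'(I-K)\mu+U_n'\epsilon\}.$$

For the bias, write

$$\hat\pi_a\{(K-I)\mu\}_a=n^{-1}\sum_b\kappa_h(t_a-t_b)\{\mu(t_b)-\mu(t_a)\}.$$

The unit containing $a$ contributes $O(n^{-1})$. The rest of the sum has conditional variance $O(h/n)$. By (a) and (c), its conditional mean is $O(h^2)$ if $t_a\in[h,1-h]$, and $O(h)$ otherwise. The expected number of observations of the second kind is $O(nh)$. Therefore

$$G_n'(I-K)\mu=O_p\{1+nh^2+(nh)^{1/2}\}=o_p(n^{1/2}).$$

Given the times and covariates, $(U_n-U^{(n)})'\epsilon$ has mean zero and variance $o_p(n)$. Also $n^{-1}U_n'X\to\langle U,X\rangle$ in probability. The central limit theorem for the independent unit contributions to $U^{(n)\prime}\epsilon$ completes the proof. ∎

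**Proof of Lemma 2.** Let $S=QVQ$, acting on the range of $Q$. Since $JP=PJ=0$ and $QVJ=Q$, we have $J=S^{-1}Q$.

*Step 1: a Kantorovich bound.* Let $H$ be self-adjoint on the range of $Q$. Let $0<\ell_0\le\ell_1$ be the best constants in $\ell_0J\preceq H\preceq\ell_1J$. These are the extreme points of the spectrum of $G=S^{1/2}HS^{1/2}$. We show that $U=HQX$ gives

$$\inf_X\operatorname{eff}=\Phi(\ell_1/\ell_0).\tag{8}$$

The lower bound is the matrix Kantorovich inequality (Marshall & Olkin, 1990). Put $Z=S^{-1/2}QX$ and $M_i=\langle Z,G^iZ\rangle$. Then $\mathcal I=M_0$ and $\Sigma=M_1^{-1}M_2M_1^{-1}$. Since $(G-\ell_0)(\ell_1-G)\succeq0$,

$$M_2\preceq(\ell_0+\ell_1)M_1-\ell_0\ell_1M_0\preceq\frac{(\ell_0+\ell_1)^2}{4\ell_0\ell_1}M_1M_0^{-1}M_1,$$

where the second inequality follows by completing the square. Hence $\operatorname{eff}\ge\Phi(\ell_1/\ell_0)$.

For the converse we may suppose that $\ell_0<\ell_1$. Take unit vectors $Z_0$ and $Z_1$ in the spectral subspaces of $G$ for small neighbourhoods of $\ell_0$ and $\ell_1$, and put $Z=\ell_1^{1/2}Z_0+\ell_0^{1/2}Z_1$. As the neighbourhoods shrink,

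$$M_0\to\ell_0+\ell_1,\qquad M_1\to2\ell_0\ell_1,\qquad M_2\to\ell_0\ell_1(\ell_0+\ell_1).$$

So $M_1^2/(M_0M_2)\to\Phi(\ell_1/\ell_0)$, with equality if $Z_0$ and $Z_1$ are eigenvectors for $\ell_0$ and $\ell_1$. Bounded vectors are dense in $\mathcal L$, and the efficiency is continuous in $x$ wherever $Qx\ne0$. This proves (8).

*Step 2: the constants for $H=H_0$.* By (3), $J\preceq H_0$. The two quadratic forms agree at any $x$ with $\mathrm E[x\mid T]=0$, because then $Px=PV^{-1}x=0$. Hence $\ell_0=1$.

Give $\mathcal L$ the inner product $\langle u,V^{-1}v\rangle$, with operator norm $\|\cdot\|_*$. Subtracting a function of time from $x$ leaves $Qx$ unchanged, so (3) gives $\ell_1=\|Q\|_*^2$. A bounded idempotent on a Hilbert space, other than $0$ and $I$, has the same norm as its complement (see Szyld, 2006). Hence $\ell_1=\|P\|_*^2$.

By the Cauchy–Schwarz inequality, the minimum of $\langle x,V^{-1}x\rangle$ subject to $Px=f$ is $\langle f,B^{-1}f\rangle$, attained at $x=VB^{-1}f$. Therefore $\|P\|_*^2=\lambda^*$, and (8) gives the result. ∎

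**Proof of Theorem 1.** Under (e),

$$B=\sigma^2I+(1-m^{-1})\Gamma.\tag{9}$$

*Step 1: $\lambda^*\ge\Lambda$.* The off-diagonal entries of $V^{-1}$ are at most $\sigma_z^{-2}$ in absolute value. Independence of the visits and (9) therefore give

$$\langle f,Af\rangle\ge\langle f,Df\rangle-\sigma_z^{-2}\Big(\int|f|\pi\Big)^2,\qquad\langle f,B^{-1}f\rangle\le\sigma^{-2}\langle f,f\rangle.$$

The function $D$ is continuous. Take $f$ to be the indicator of an interval shrinking to a point at which $D$ is largest.

*Step 2: reduction of the upper bound.* Fix $\psi\in L^2(\pi)$ and put

$$e=\sigma^2\psi,\qquad\omega=(1-m^{-1})\int\psi(t)w(t)\pi(t)\,dt,\qquad g(t)=\operatorname{cov}\{\omega,w(t)\}.$$

Then $f=B\psi=e+g$ and $\operatorname{var}\omega=(1-m^{-1})^2\langle\psi,\Gamma\psi\rangle$. We shall prove that

$$\langle f,Af\rangle\le\langle e,De\rangle+\frac m{m-1}\Lambda\operatorname{var}\omega.\tag{10}$$

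The right side is at most

$$\Lambda\sigma^2\langle\psi,\psi\rangle+\Lambda(1-m^{-1})\langle\psi,\Gamma\psi\rangle=\Lambda\langle f,B^{-1}f\rangle.$$

Since $B$ is invertible, (10) implies $\lambda^*\le\Lambda$.

Give each missed visit a dummy time $\partial$, at which $w$, $e$ and $g$ vanish, and retain its measurement error. This adds a diagonal block $\sigma_z^2I$ to $V$ and leaves $f'V^{-1}f$ unchanged. The times $t_1,\dots,t_m$ are now independent and identically distributed on $[0,1]\cup\{\partial\}$. By symmetry,

$$\langle f,Af\rangle=\langle e,De\rangle+\mathrm E\big[m(m-1)V^{12}e(t_1)e(t_2)+2m\,e(t_1)(V^{-1}g)_1+g'V^{-1}g\big].\tag{11}$$

*Step 3: conditioning on $m-2$ visits.* Fix $t_3,\dots,t_m$, and write $\mathrm E_0$ for expectation over the independent times $s=t_1$ and $t=t_2$. Work in the Hilbert space spanned by $w(\cdot)$ and $z_1,\dots,z_m$, with covariance as the inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Let $\Pi$ be the projection onto the span of $w(t_j)+z_j$ for $j\ge3$, with $\Pi=0$ if $m=2$. Define

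$$v_s=\sigma_z^2+|(I-\Pi)w(s)|^2,\qquad a_s=v_s^{-1/2}(I-\Pi)w(s),\qquad\omega_0=(I-\Pi)\omega,$$

$$\eta_s=v_s^{-1/2}e(s),\qquad b_s=(a_s,\omega_0),\qquad r=(a_s,a_t),\qquad F=(1-r^2)^{-1}.$$

Then $v_s\le\sigma^2$ and $|a_s|^2\le c<1$.

Eliminate the last $m-2$ observations from $V$. The resulting $2\times2$ Schur complement has diagonal entries $v_s,v_t$ and off-diagonal entry $r(v_sv_t)^{1/2}$. The same elimination turns the first two entries of $g$ into $v_s^{1/2}b_s$ and $v_t^{1/2}b_t$. Block inversion gives

$$V^{11}=F/v_s,\qquad V^{12}e(s)e(t)=-Fr\eta_s\eta_t,\qquad e(s)(V^{-1}g)_1=F\eta_s(b_s-rb_t),\tag{12}$$

$$g'V^{-1}g=|\omega|^2-|\omega_0|^2+F(b_s^2+b_t^2-2rb_sb_t).\tag{13}$$

*Step 4: completing a square.* In the direct sum of even tensor powers, put

$$\chi_s=(1,\ a_s^{\otimes2},\ a_s^{\otimes4},\ \dots).$$

These vectors are uniformly bounded, and $(\chi_s,\chi_t)=\sum_{l\ge0}r^{2l}=F$. Define

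$$\Omega=\mathrm E_0[\eta_s\,a_s\otimes\chi_s],\qquad\Xi=\mathrm E_0[(\omega_0-b_sa_s)\otimes\chi_s].$$

Since $s$ and $t$ are independent with the same law,

$$|\Omega|^2=\mathrm E_0[Fr\eta_s\eta_t],\qquad(\Omega,\Xi)=\mathrm E_0[F\eta_s(b_s-rb_t)],$$

$$|\Xi|^2=\mathrm E_0[F(|\omega_0|^2-b_s^2-b_t^2+rb_sb_t)].\tag{14}$$

By (12), the conditional expectation of the bracket in (11) is

$$-m(m-1)|\Omega|^2+2m(\Omega,\Xi)+\mathrm E_0[g'V^{-1}g]\le\frac m{m-1}\big\{|\Xi|^2+\mathrm E_0[g'V^{-1}g]\big\}.$$

Here we maximized over $\Omega$ and used $g'V^{-1}g\ge0$. On adding (13) and (14), the terms in $b_s^2$ and $b_t^2$ cancel, leaving

$$|\Xi|^2+\mathrm E_0[g'V^{-1}g]=|\omega|^2+(\mathrm E_0F-1)|\omega_0|^2-\mathrm E_0[Frb_sb_t].$$

The last expectation equals $|\mathrm E_0[b_s\,a_s\otimes\chi_s]|^2$, so it is non-negative. Also $F\ge1$ and $|\omega_0|\le|\omega|$. The right side is therefore at most $|\omega|^2\,\mathrm E_0F$.

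It remains to average over $t_3,\dots,t_m$. If $s\ne\partial$, then $F=v_sV^{11}\le\sigma^2V^{11}$, so $\mathrm E[F\mid t_1=s]\le\Lambda$. If $s=\partial$, then $F=1\le\Lambda$. Hence $\mathrm EF\le\Lambda$, which proves (10). Equation (4) now follows from Lemma 2.

*Step 5: the bound (5).* The eigenvalues of $V-\sigma_z^2I$ lie in $[0,m\sigma_w^2]$. Bounding the convex function $\lambda\mapsto(\sigma_z^2+\lambda)^{-1}$ by its chord on that interval gives

$$V^{-1}\preceq\sigma_z^{-2}\Big(I-\frac{V-\sigma_z^2I}{\sigma_z^2+m\sigma_w^2}\Big).$$

For a visit that takes place, the corresponding diagonal entry gives

$$\sigma^2V^{11}\le(1+\tau)\Big(1-\frac\tau{1+m\tau}\Big)=\Lambda_m.$$

If $\rho\equiv1$ and no visits are missed, all the eigenvalues are at the ends of the interval, so equality holds. ∎

**Proof of Theorem 2.** We have

$$\langle f,Bf\rangle=\sigma_z^2\langle f,f\rangle+\mathrm E\Big\{\sum_jf(t_j)w(t_j)\Big\}^2.$$

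Take a measurable version of $w$, condition on its path, and apply (7) with $g=fw$. The sum has conditional mean $\int fw\pi$ and conditional variance at most $\varphi\int f^2w^2\pi$. Hence

$$B\preceq(\sigma_z^2+\varphi\sigma_w^2)I+\Gamma\preceq(1+\varphi\tau)(\sigma_z^2I+\Gamma).\tag{15}$$

The bound on $A$ is of the kind used for Gaussian process learning curves by Opper & Vivarelli (1999). Let $f=(\sigma_z^2I+\Gamma)\psi$. For fixed $T$, the vector $(f(t_j))_j$ is the covariance between the unit's errors and the random variable

$$\int\psi w\pi+\sum_j\psi(t_j)z_j.$$

So $f'V^{-1}f$ is at most the variance of this variable, which is $\langle\psi,\Gamma\psi\rangle+\sigma_z^2\sum_j\psi(t_j)^2$. Averaging over $T$ gives $A\preceq(\sigma_z^2I+\Gamma)^{-1}$. Together with (15), this gives $A\preceq(1+\varphi\tau)B^{-1}$, as required.

For the converse, take $\rho\equiv1$ and $a^2=(\varphi-1)/(m-1)$. Let $g_0$ equal $1$ on $[0,\frac12]$ and $-1$ elsewhere. Each unit chooses one of the two densities $1\pm ag_0$ with equal probability, and draws $m$ independent times from it. Then $\pi\equiv m$, and

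$$\operatorname{var}\Big\{\sum_jg(t_j)\Big\}\le m\int g^2+m(m-1)a^2\Big(\int gg_0\Big)^2\le\varphi m\int g^2,$$

so (7) holds. Also $P11'g_0=\varphi g_0$. Since

$$V=\sigma_z^2(I+\tau11'),\qquad V^{-1}=\sigma_z^{-2}\Big(I-\frac{\tau11'}{1+m\tau}\Big),$$

the function $g_0$ is an eigenfunction of both $B$ and $A$. The two eigenvalues are $\sigma_z^2(1+\varphi\tau)$ and $\sigma_z^{-2}\{1-\varphi\tau/(1+m\tau)\}$, and their product is a lower bound for $\lambda^*$. ∎

**Proof of Theorem 3.** (i) Let $\ell_0$ and $\ell_1$ be the constants in (8) for $H=QWQ$. Split $\xi$ into a uniform variable $\xi'$ and an independent random sign $\zeta$. For $u\in\mathcal L$, put $\tilde u=\zeta u(T,\xi')$. Then $\mathrm E[\tilde u\mid T]=0$, so $Q\tilde u=\tilde u$ and $J\tilde u=V^{-1}\tilde u$. Hence

$$\langle u,Wu\rangle=\langle\tilde u,W\tilde u\rangle\ge\ell_0\langle\tilde u,J\tilde u\rangle=\ell_0\langle u,V^{-1}u\rangle.$$

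It follows that $\ell_0H_0\preceq QWQ\preceq\ell_1J$, and so $\ell_1/\ell_0\ge\lambda^*$. The result follows from (8), because $\Phi$ is decreasing on $[1,\infty)$.

(ii) For $U$ in the range of $Q$, the Cauchy–Schwarz inequality gives $\langle U,x\rangle^2\le\langle U,VU\rangle\langle x,Jx\rangle$. So $\operatorname{eff}(\hat\beta_{ZD})\le1$, and the ratio is at most $1/\Phi(\lambda^*)$ by Lemma 2.

Now choose a scalar $x$ for which $\operatorname{eff}(\hat\beta_{\rm mod})$ is arbitrarily close to $\Phi(\lambda^*)$. Replace it by $x-f$, where $f=A^{-1}PV^{-1}x$. This changes neither $\Sigma_{\rm mod}$ nor $\mathcal I$. For $\hat\beta_{ZD}$ we now have $U=QV^{-1}(x-f)=Jx$, which gives efficiency one. Approximating $f$ by bounded functions completes the argument.

(iii) If $QV^{-1}P=0$, then $P$ is an orthogonal projection for the inner product $\langle u,V^{-1}v\rangle$, and $\lambda^*=1$. So when $\lambda^*>1$ there is a bounded function of time $g$ with $v=QV^{-1}g\ne0$. Take $x=\zeta1+bg$, so that $U=\zeta V^{-1}1+bv$. Both $\langle U,x\rangle$ and $\mathcal I$ equal $\mathrm E[1'V^{-1}1]$ for every $b$, whereas $\langle U,VU\rangle\to\infty$ as $b\to\infty$. ∎

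**Proof of Theorem 4.** Put $G_0=S^{1/2}H_0S^{1/2}$. By the proof of Lemma 2, its spectrum lies in $[1,\lambda^*]\subset[1,L]$. For $\hat\beta_k$ we have $U=HQX$, where $H=q_k(H_0S)H_0$ is self-adjoint and

$$S^{1/2}HS^{1/2}=G_0q_k(G_0).$$

Let $\delta_k=1/C_k\{(L+1)/(L-1)\}<1$. Since $|C_k|\le1$ on $[-1,1]$, equation (2) shows that the spectrum of $G_0q_k(G_0)$ lies in $[1-\delta_k,1+\delta_k]$. By (8), the efficiency is at least

$$\Phi\Big(\frac{1+\delta_k}{1-\delta_k}\Big)=1-\delta_k^2.$$

The final assertion follows from Theorem 2, since $1+\tau=1/(1-c)$. ∎
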